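# MATRIX-VALUED NEVANLINNA-PICK INTERPOLATION OF LEAST DEGREE: NONADDITIVITY AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider scalar Nevanlinna-Pick data $(z_k,w_k)$ at $n+1$ distinct points, with positive definite Pick matrix. Let $\delta_\ell$ be the least McMillan degree of a strictly positive real $\ell\times\ell$ function taking the values $w_kI$. Although the $\ell$ channels are identical and uncoupled, an interpolant that couples them can have degree less than $\ell\delta_1$. We show that the saving is at most a factor of two, and that this factor is approached for suitable data as $n$ and $\ell$ grow. Our main result is that scalar data can encode, to any prescribed tolerance, any finite system of orthogonality relations among projection-valued measures. Together with the theorem $\mathrm{MIP}^*=\mathrm{RE}$, this shows that it is undecidable, given the data and an integer $\rho$, whether $\delta_\ell\le\rho\ell$ for some $\ell$. Moreover, no algorithm approximates $\lim\delta_\ell/\ell$ within a computable error bound that is $o(n)$. Both statements hold for self-conjugate rational data, and for real as well as complex interpolants.

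## 1. Introduction

In circuit synthesis, spectral estimation and robust control, the McMillan degree of an interpolant counts the states needed to build it. The question of how small this degree can be under a positivity constraint goes back to Youla and Saito [19] and Kalman [15].

For scalar data at $n+1$ points, the interpolants of degree at most $n$ are parameterized by their spectral zeros [13, 10] and can be computed by convex optimization [8]. Blomqvist, Lindquist and Nagamune [5] extended the optimization approach to a family of $\ell\times\ell$ interpolants of degree at most $\ell n$, expecting the main benefits to appear in multivariable design. Other matrix families are studied in [18, 11].

The least degree is much less well understood. Without positivity, it is determined by linear algebra [3, 4]. Kalman asked for a similar criterion under positivity; see [11, Section II-C]. Byrnes and Lindquist [9] showed that, in scalar covariance extension, every value between about $n/2$ and $n$ occurs on an open set of data. This still leaves room for a criterion based on inertia, or on a hierarchy of convex problems, that treats all matrix sizes at once, as Pick's criterion does.

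We examine this possibility for the simplest matrix data, $W_k=w_kI$. The benchmark design in [5, Section 7] has data of this form, and for such data the method of [5] returns scalar multiples of the identity. We prove that coupled interpolants can need almost as few as half as many states. We then show that the least degree per channel depends on the representation theory of an arbitrary system of projections, and is therefore uncomputable.

For each fixed $\ell$ the least degree is computable by quantifier elimination. Our results thus differ in kind from hardness results at fixed size, such as those for output feedback [1] and entrywise nonnegative realization [16]. The source of undecidability is the theorem of Ji, Natarajan, Vidick, Wright and Yuen [14], whose consequences for noncommutative polynomial optimization are known [17]. Our contribution is to express noncommuting relations through a single analytic function of one variable, using only scalar interpolation values, positivity and a degree bound.

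The paper is organized as follows. Section 2 gives two examples, Section 3 formulates the problem, and Section 4 states the main theorems. The factor of two is established in Section 5. In Section 6 we compute with trees of small interpolation problems, and in Section 7 we merge such a tree into one problem and complete the proofs. Two technical arguments are deferred to appendices.

## 2. Motivating examples

### 2.1. Covariance extension for two channels

Consider the covariance lags $10,1,0,-1$. A scalar extension is a strictly positive real function $f(z)=5+z-z^3+O(z^4)$.

Suppose that $f=b/a$ in lowest terms, with $a$ and $b$ of degree at most two. The coefficient of $z^3$ in $af$ vanishes, so $a_2=a_0\neq0$. The zeros of $a$ then have product one, and $f$ has a pole in the closed unit disc. Hence one channel needs three states, and two separately modeled channels need six.

**Example 2.1.** Let
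$$
F(z)=5I+G(z),\qquad G(z)=\begin{bmatrix}z-z^3&z^4\\ z^4&z-z^3-z^5\end{bmatrix}.
$$
Then $F(z)=(5+z-z^3)I+O(z^4)$, and $F$ is strictly positive real because $\|G\|\le4$ on the unit circle. The McMillan degree of a matrix polynomial is the largest degree of its minors. Since $\det G=z^2-2z^4$, the degree of $F$ is five. Correlating the channels at the unspecified lags saves a state.

### 2.2. Model matching for identical loops

Let $T_1$ be a stable scalar rational function, and let $T_2$ be a finite Blaschke product with simple zeros $z_k$. For $\ell$ identical loops, the model matching problem asks for a stable $Q$ such that $S=T_1I-T_2Q$ satisfies $\|S\|_\infty<\gamma$. The admissible closed loops are characterized by this bound and by $S(z_k)=T_1(z_k)I$. A Cayley transform turns the search for a closed loop of least degree into the problem below.

## 3. The interpolation problem

### 3.1. The class $\mathcal C_+(\ell)$

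Write $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/2i$. Let $\mathcal C_+(\ell)$ consist of the complex rational $\ell\times\ell$ functions $F$ that are analytic in the closed unit disc $\overline{\mathbb D}$ and satisfy $\operatorname{Re}F>0$ there.

The McMillan degree $\deg F$ counts poles on the Riemann sphere. It is subadditive, and it is invariant under scalar linear fractional transformations of the variable and of the values. If $F=BA^{-1}$ with $A,B$ polynomial, then $\deg F$ is at most the sum of the column degrees of $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$. Equality holds for a suitable right coprime fraction, for which the zeros of $\det A$ are the finite poles of $F$ [12].

### 3.2. Problem formulation

A *data set* $\mathcal D$ consists of distinct points $z_0,\dots,z_n\in\mathbb D$ and values $w_0,\dots,w_n\in\mathbb C$. It is *positive* if the Pick matrix $[(w_j+\bar w_k)/(1-z_j\bar z_k)]$ is positive definite. We call it *standard* if, in addition, it is self-conjugate, its entries lie in $\mathbb Q+i\mathbb Q$, and $z_0=0$. For positive data, define
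$$
\delta_\ell(\mathcal D)=\min\{\deg F:\ F\in\mathcal C_+(\ell),\ F(z_k)=w_kI,\ k=0,\dots,n\}.
$$
The central solution gives $\delta_1\le n$ [8]. Direct sums give $\delta_{\ell+\ell'}\le\delta_\ell+\delta_{\ell'}$, so the *degree per channel*
$$
\delta_\infty(\mathcal D)=\lim_{\ell\to\infty}\delta_\ell/\ell=\inf_\ell\delta_\ell/\ell
$$
exists.

The interpolants of [5] have spectral densities $PQ^{-1}$ with $P$ scalar, and $P$ and the data determine $Q$ uniquely [5, Theorem 4.2]. For the values $w_kI$, the scalar solution multiplied by $I$ has this form. Every interpolant in that family therefore has degree at least $\ell\delta_1$.

### 3.3. Projection systems

A *projection system* $\Gamma=(N,K,\mathcal E)$ consists of positive integers $N,K$ and a set $\mathcal E$ of pairs of elements of $\{1,\dots,N\}\times\{1,\dots,K\}$. An *$\eta$-representation of size $m$* is a family of $m\times m$ orthogonal projections $X_{qa}$ such that
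$$
\sum_{a=1}^KX_{qa}=I\quad(1\le q\le N),\qquad \sum_{(j,k)\in\mathcal E}\operatorname{tr}(X_jX_k)\le\eta .
$$
Here and below the trace is normalized by $\operatorname{tr}I=1$. For $\eta=0$, the second condition says that $X_jX_k=0$ on $\mathcal E$.

**Theorem 3.1** ([14]; see also [6, Theorem 1.1]). *From a Turing machine one can compute a projection system that has a $0$-representation if the machine halts, and no $\frac14$-representation otherwise.*

The cited theorem produces a synchronous game. The game has a perfect finite-dimensional synchronous strategy in the first case, and synchronous quantum value at most $\frac12$ in the second. To obtain the form above, let $\mathcal E$ consist of the losing pairs whose questions have positive probability. The sum over $\mathcal E$ then dominates the losing probability, and the two vanish together.

## 4. Main theorems

We begin with the size of the possible saving.

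**Theorem 4.1.**

(i) *For all positive data and all $\ell$,*
$$\delta_\ell\ge\ell\min\{\delta_1,\lceil(n+1)/2\rceil\}.$$
*In particular, $\delta_1/2\le\delta_\infty\le\delta_1$.*

(ii) *Fix $n+1=2\nu\ge4$ distinct points in $\mathbb D$, and fix $\ell$. There is a nonempty open set of values in $\mathbb C^{n+1}$ for which the data are positive and*
$$\delta_1=2\nu-1,\qquad \delta_\ell\le\ell\nu+\nu-1 .$$

Letting $\nu$ and $\ell$ grow shows that the constant $\frac12$ cannot be improved. The next theorem is our main result.

**Theorem 4.2.** *Given a projection system $\Gamma=(N,K,\mathcal E)$ and a rational $\eta>0$, one can compute positive integers $r,n_0$ and, for each odd $J\ge1$, a standard data set $\mathcal D_J$ with $Jn_0$ points, such that the following hold.*

(a) *$\delta_\ell(\mathcal D_J)\ge Jr\ell$ for every $\ell$.*

(b) *If $\Gamma$ has a $0$-representation of size $m$, then equality holds in* (a) *for $\ell=Nm$, and it is attained by an interpolant with real coefficients.*

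(c) *If equality holds in* (a) *for some $\ell$, then $N$ divides $\ell$, and $\Gamma$ has an $\eta$-representation of size $\ell/N$.*

(d) *If $\Gamma$ has no $\eta$-representation, then there is a $\theta>0$ such that $\delta_\infty(\mathcal D_J)\ge J(r+\theta)$ for all odd $J$.*

Taking $K=1$ and $\mathcal E=\emptyset$ already shows that the least degree can depend on the arithmetic of $\ell$.

**Corollary 4.3.** *For every $N$ there are standard data and an integer $r$ such that $\delta_\ell\ge r\ell$ for all $\ell$, with equality precisely when $N$ divides $\ell$.*

These three results do not use Theorem 3.1. With it we obtain the following.

**Theorem 4.4.**

(i) *No algorithm decides, given standard data and an integer $\rho$, whether $\delta_\ell\le\rho\ell$ for some $\ell$.*

(ii) *Let $e:\mathbb N\to\mathbb Q_{\ge0}$ be computable, with $e(n)/n\to0$. No algorithm returns, for all standard data with $n+1$ points, a rational number within $e(n)$ of $\delta_\infty$.*

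*Both statements remain true if only interpolants with real coefficients are admitted.*

**Remark 4.5.** The numbers $\delta_\ell/\ell$ are computable upper bounds converging to $\delta_\infty$. By (ii), no computable hierarchy of lower bounds, semidefinite or otherwise, can converge to $\delta_\infty$ for all standard data. By (i), the number of channels needed to reach an attainable integer degree per channel has no computable bound.

## 5. Proof of Theorem 4.1

*Proof of* (i). Write an interpolant as a coprime fraction $F=BA^{-1}$ whose column degrees sum to $\deg F$. Let $(a,b)$ be a column of least degree $k$, so that $\deg F\ge\ell k$. It suffices to show that $2k\le n$ implies $k\ge\delta_1$.

At each interpolation point, $b$ is a scalar multiple of $a$. The polynomials $a_ib_j-a_jb_i$ thus have $n+1$ zeros and degree at most $n$, so they vanish identically. Since $a$ has no zero in $\overline{\mathbb D}$, we get $b=fa$ for a scalar $f$ of degree at most $k$, analytic in $\overline{\mathbb D}$. Now $Fa=fa$ gives $f(z_j)=w_j$ and $\operatorname{Re}f=a^*(\operatorname{Re}F)a/|a|^2>0$. Hence $k\ge\delta_1$. □

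For (ii) we combine the polynomial description of interpolants in [4] with the principle behind the Brasch-Pearson compensator [7]: connect the channels by constants, and use dynamics in only one of them.

*Proof of* (ii). Let $\Delta=\prod_k(z-z_k)$. Call a pair of polynomials $(a,b)$ *admissible* for $w$ if $b(z_k)=w_ka(z_k)$ for all $k$.

Put $a_1=(1+2z)^\nu$ and $a_2=(1-2z)^\nu$. By coprimeness and a dimension count, there are $b_1,b_2$ of degree at most $\nu$ with $a_1b_2-a_2b_1=\Delta$. Both pairs $(a_j,b_j)$ are then admissible for a unique vector $w^0$. By Cramer's rule, every admissible pair of degree at most $\nu+k$ has the form
$$
p\,(a_1,b_1)+q\,(a_2,b_2),\qquad \deg p,\ \deg q\le k. \tag{5.1}
$$

In particular, the $2\nu$ admissibility equations on pairs of degree at most $\nu$ have full rank. We can therefore continue the two pairs continuously to all $w$ near $w^0$. Their determinant remains a nonzero multiple of $\Delta$, so (5.1) persists. Also $a_1,a_2$ remain coprime of degree $\nu$. Adding a constant $c$ to all values only replaces $b_j$ by $b_j+ca_j$.

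*The scalar degree.* Let $p,q$ have degree at most $\nu-2$ and not both vanish. We claim that, at $w^0$, the polynomial $pa_1+qa_2$ has a zero in $|z|\le\frac12$. With $s=(1-2z)/(1+2z)$,
$$
(pa_1+qa_2)/(1+2z)^{2\nu-2}=\tilde p(s)+s^\nu\tilde q(s),\qquad \deg\tilde p,\ \deg\tilde q\le\nu-2 .
$$
If the claim failed, the right side would have degree $2\nu-2$ and all its zeros in $\operatorname{Re}s<0$. Its derivative of order $\nu-1$ vanishes at $s=0$, contradicting the Gauss-Lucas theorem.

By Hurwitz's theorem and compactness of the set of normalized $(p,q)$, each $pa_1+qa_2$ still has a zero in $\mathbb D$ when $w$ is near $w^0$. By (5.1), the values $w+c$ have no interpolant in $\mathcal C_+(1)$ of degree at most $2\nu-2$.

*The matrix interpolant.* Consider the linear map
$$
(d_0,\dots,d_\ell)\mapsto\sum_{j=0}^\ell d_ja_1^{\ell-j}a_2^j,\qquad\deg d_j<\nu .
$$
It is injective: if the sum vanishes, then $a_2$ divides $d_0$, so $d_0=0$, and we may divide by $a_2$ and repeat. It is therefore a bijection onto the polynomials of degree less than $(\ell+1)\nu$. Choose the $d_j$ so that the sum equals $1$.

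Let $A$ have the columns
$$
a_2e_j-a_1e_{j+1}\quad(1\le j<\ell),\qquad a_1\sum_{j=1}^\ell d_{j-1}e_j+a_2d_\ell e_\ell ,
$$
and form $B$ in the same way from $b_1,b_2$. Expansion along the last column gives $\det A=1$. Thus $F=BA^{-1}$ is a matrix polynomial with $F(z_k)=w_kI$ and
$$\deg F\le(\ell-1)\nu+2\nu-1.$$
It depends continuously on $w$. Hence one large $c>0$ makes $F+cI\in\mathcal C_+(\ell)$ for all $w$ near $w^0$. The corresponding values $w+c$ form the required open set. □

## 6. Computing with small interpolation problems

From now on we work in the upper half plane $\mathbb H$. The symbol $\mathcal A$ denotes a von Neumann algebra with a faithful normal tracial state; only matrix algebras and their tracial ultraproducts will occur. In such an algebra, a one-sided inverse is two-sided. Scalars are identified with multiples of $I$.

All scalar parameters of our constructions are algebraic numbers. Estimates $O(\cdot)$ are in operator norm. Their constants depend only on parameters fixed earlier, and never on $\mathcal A$ or the matrix size. Each constant comes from finitely many norm inequalities, Neumann series and suprema of scalar rational functions. These constants, and the thresholds meant by "small", are therefore computable.

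### 6.1. Cells and circuits

Fix $\zeta_0=3i$, $\zeta_1=i$ and $\zeta_2=2i$. A *cell* consists of an order $k\in\{1,2\}$ and scalars $c$ and $h\ne0$. Its *values* are $w_0=c+h$ at $\zeta_0$ and $w_j=c$ at $\zeta_j$ for $1\le j\le k$. For $U_1,\dots,U_k\in\mathcal A$, put
$$
Y(\zeta)=I+\sum_{j=1}^kU_j\frac{\zeta-\zeta_0}{\zeta-\zeta_j},\qquad b(\zeta)=\prod_{j=1}^k(\zeta-\zeta_j),\qquad D=bY .
$$
As the $U_j$ vary, $D$ ranges over all polynomials of degree at most $k$ with $D(\zeta_0)=b(\zeta_0)$.

A *network* is a finite rooted tree whose vertices are alternately *ports* and cells, starting with a port at the root. The parent of a cell is its *input*, and has position $t=\infty$ in that cell. Its children are its *outputs*, and have distinct rational positions. A *circuit* is a network together with finitely many inequalities $\operatorname{Re}(\omega Z_p)\le y$, where $p$ is a port, $|\omega|=1$ and $y$ is real.

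A *$\tau$-solution* in $\mathcal A$ assigns an element $Z_p$ to each port and elements $U_{vj}$ to each cell $v$. The inequalities must hold with $y+\tau$ in place of $y$, and
$$
\|(Z_p-c_v)Y_v(t)-h_v\|\le\tau \tag{6.1}
$$
must hold whenever $p$ has position $t$ in $v$. We write $Z_v$ for the value at the input of $v$.

A $0$-solution in matrices is *$M$-regular* if, for every cell and all $\zeta\in\overline{\mathbb H}$,
$$
\|D_v(\zeta)\|\le M|\zeta+i|^{k_v},\quad \|D_v(\zeta)^{-1}\|\le M|\zeta+i|^{-k_v},\quad \|(Z_v-w_{vj})^{-1}\|\le M. \tag{6.2}
$$
The *cell function* $f_v=c_v+h_vb_vD_v^{-1}$ is then bounded and analytic in $\overline{\mathbb H}$. It takes the value $w_{vj}I$ at $\zeta_j$, and the value $Z_p$ at the position of $p$.

We may apply an invertible complex affine function to all cell values and port values of a circuit, and rewrite the inequalities accordingly. This leaves the $U_{vj}$ unchanged and alters $M$ and $\tau$ by computable factors.

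The following lemma is proved in Appendix A.

**Lemma 6.1.** (a) *Let $\psi$ be a nonconstant linear fractional function with pole $\xi$ in the open lower half plane. Consider the cell of order one with values $\psi(\zeta_0),\psi(\zeta_1)$. There is an $M$ such that every matrix $\psi(\infty)+X$ with $\|X\|\le1/M$ is the input of an $M$-regular solution. Uniformly in $\overline{\mathbb H}$, its cell function satisfies*
$$
f=\psi+\psi_1X+O(\|X\|^2),\qquad \psi_1(\zeta)=\frac{(\zeta-i)(\zeta-3i)}{(\zeta-\xi)^2}.
$$

(b) *Let a cell of order one have an output at $t$, and put $\gamma=(t-3i)/(t-i)$. For small $\tau$, every $\tau$-solution with input $Z=O(1)$ and output $Z'=O(1)$ satisfies*
$$
(Z'-c)\big(\gamma h+(1-\gamma)(Z-c)\big)=h(Z-c)+O(\tau). \tag{6.3}
$$

### 6.2. Implementing polynomial maps

Write $Z=A+iB$ with $A,B$ Hermitian, and identify $Z$ with $(A,B)$. Let $\Phi$ be a noncommutative polynomial in $A,B$. Consider a circuit with a marked port $o$ and a complex affine function $\Lambda$. It *computes $\Phi$ within $\eta$ on the ball of radius $R$* if it comes with constants $M,\tau>0$ such that:

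- every matrix $Z$ with $\|Z\|\le R$ is the root value of an $M$-regular solution;
- every $\tau$-solution whose root value satisfies $\|Z\|\le R$ has $\|\Lambda(Z_o)-\Phi(Z)\|\le\eta$.

We call $\Phi$ *implementable* if such a circuit can be computed for all $R$ and $\eta$. Complex affine maps are implementable by a single port.

Circuits compose. After an affine change of values, identify the root of the second circuit with the marked port of the first. If the second ball is large enough, the errors combine as $\eta_2+L\eta_1$, where $L$ is a Lipschitz constant of the second polynomial on that ball. Implementable maps are thus closed under composition. They are also closed under limits with computable error bounds on each ball.

**Proposition 6.2.** *For all $f,g\in\mathbb Q[x]$, the maps $Z\mapsto g(A)$ and $Z\mapsto g(B+f(A))$ are implementable, by a procedure uniform in $f,g$.*

The proof builds polynomial maps from shears, an idea familiar from Andersén-Lempert theory [2].

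*Proof. Step 1: real affine maps.* Take the cell of order two with $c=0$ and $h=1$. Put $D_0=(\zeta+i)^2/8$ and $\psi=b/D_0$, and note that $D_0(3i)=b(3i)$. For a small $\kappa>0$, every $D$ can be written as
$$
D(\zeta)=D_0(\zeta)+\kappa(\zeta-3i)(V+\zeta V'). \tag{6.4}
$$
For real $t$, let $e_t=(t-3i)/D_0(t)$ and $L_t=V+tV'$. Let $e_\infty=8$ and $L_\infty=V'$. Write the value at position $t$ as $\psi(t)(I-\kappa e_tX_t)$. With $\tau=\kappa^2$, condition (6.1) reads
$$
(I-\kappa e_tX_t)(I+\kappa e_tL_t)=I+O(\kappa^2).
$$
If either $X_t$ or $L_t$ is $O(1)$, inverting the corresponding factor gives
$$
X_t=L_t+O(\kappa). \tag{6.5}
$$

By an affine change, make $Z=X_\infty$ the root value. Use outputs at $0$, at $1$ and at a third rational point $t$, and impose
$$
\|\operatorname{Re}X_0\|\le\sqrt\kappa,\qquad\|\operatorname{Im}X_0\|\le R+1,\qquad\|\operatorname{Im}X_1\|\le\sqrt\kappa .
$$
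Each of these is a pair of inequalities of the allowed type.

Consider a $\tau$-solution with $\|Z\|\le R$. By (6.5) at $0$ and $\infty$, both $V$ and $V'$ are $O(1)$, so (6.5) holds at every position. The inequalities give $V=-iB+O(\sqrt\kappa)$, and therefore
$$
X_t/t=A+i(1-1/t)B+O(\sqrt\kappa).
$$
Conversely, given a matrix $Z$, take $V=-iB$ and $V'=Z(I-8\kappa Z)^{-1}$. This defines a $0$-solution with $X_\infty=Z$. It is regular because $D=D_0(I+O(\kappa))$ on $\overline{\mathbb H}$ and, before the affine change, the input is $8+O(\kappa)$.

Thus $(A,B)\mapsto(A,(1-1/t)B)$ is implementable. Composing with complex affine maps, using the singular value decomposition and taking limits, we obtain every real affine map of $(A,B)$ with rational coefficients.

*Step 2: the quadratic shear.* Apply Lemma 6.1 with $\psi=2(\zeta-i)/(\zeta+i)$ and $t=0$, so that $c=0$, $h=1$ and $\gamma=3$. For small $X$, the input $2+X$ gives the output
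$$-2+3X(I+2X)^{-1}+O(\tau).$$
Set $X=-i\kappa Z/2$ and $\tau=\kappa^3$. After affine normalization, this cell computes $Z+i\kappa Z^2$ within $O(\kappa^2)$ on any fixed ball.

Precede it by $(A,B)\mapsto(A,\kappa B)$ and follow it by the inverse of that map, both computed within $\kappa^2$. The result is $(A,B+A^2)+O(\kappa)$, so this shear is implementable.

*Step 3: all shears.* Let $\mathcal P$ be the set of $f\in\mathbb Q[x]$ for which $(A,B)\mapsto(A,B+f(A))$ is implementable. By composition and Step 1, it is a translation-invariant vector space over $\mathbb Q$.

Suppose that $x^k\in\mathcal P$ with $k\ge2$. Perform the successive substitutions
$$
B_1=B+A^k/\kappa,\qquad A_1=A+\kappa^2B_1,\qquad B_2=B_1-A_1^k/\kappa .
$$
Since $A_1=A+\kappa A^k+O(\kappa^2)$, we have
$$(A_1,B_2)=(A,B-kA^{2k-1})+O(\kappa).$$
Hence $x^{2k-1}\in\mathcal P$. Starting from $x^2$, we obtain arbitrarily high degrees, and finite differences give $\mathcal P=\mathbb Q[x]$. The two maps in the proposition are compositions of shears and real linear maps. □

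### 6.3. Encoding a projection system

The *mirror image* of a circuit is obtained by conjugating all $c,h,\omega$ and negating all positions. Entrywise conjugation carries a regular solution to a regular solution of the mirror image, with cell functions $\overline{f_v(-\bar\zeta)}$.

A circuit is *symmetric* if its root has no inequalities and a single child cell, with real values, whose two outputs lie at $\pm1$ and carry mirror-image subcircuits. A regular solution is *symmetric* if the mirror operation leaves it unchanged.

**Proposition 6.3.** *Given $\Gamma$ and $\eta>0$, one can compute a symmetric circuit and constants $M,\tau$ with the following properties.*

(a) *A $0$-representation of size $m$ yields a symmetric $M$-regular solution of size $Nm$.*

(b) *A $\tau$-solution in $\mathcal A$ yields projections $Q$ and $X_{qa}$ with*
$$\operatorname{tr}Q=1/N,\qquad \sum_aX_{qa}=Q,\qquad \|X_jX_k\|\le\eta\ \text{ for }(j,k)\in\mathcal E .$$

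*Proof.* We use the standard device of storing many operators in two block matrices. Add to $\mathcal E$ all pairs $((q,a),(q,a'))$ with $a\ne a'$; this does not change the representations. Number the indices $(q,a)$ by $j=1,\dots,NK$. Let $p_j$ be the Lagrange polynomials for these integers, and put $\pi_q=\sum_ap_{qa}$, so that $\sum_q\pi_q=1$.

Let $g(x)=x^3-x^2$. If $T$ is within $O(\kappa^2)$ of a projection $\Pi$ and $H=O(1)$, expansion gives
$$
g(T+\kappa H)/\kappa=\Pi H\Pi+O(\kappa). \tag{6.6}
$$
Write $C_f=g(B+\kappa f(A))/\kappa$. Consider the following conditions, for all $q$:
$$
\|B^2-B\|\le\kappa^2,\qquad\|\pi_q(A)^2-\pi_q(A)\|\le\kappa^2, \tag{6.7}
$$
$$
\|C_{N\pi_q-1}\|\le\sqrt\kappa,\qquad\big\|g\big(\pi_q(A)+\kappa(NB-I)\big)/\kappa\big\|\le\sqrt\kappa, \tag{6.8}
$$
$$
\|C_f^2-C_f\|\le\sqrt\kappa . \tag{6.9}
$$
In (6.9), $f$ ranges over all $Np_j$ and all $N(p_j+p_k)$ with $(j,k)\in\mathcal E$.

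Each condition has the form $\|\Phi(Z)\|\le u$ with $\Phi$ Hermitian, and $\Phi$ is implementable by Proposition 6.2. Take a root port with the inequalities $\|A\|,\|B\|\le NK$. For each condition, attach a circuit computing $\Phi$ within $u/4$ on the ball of radius $2NK+2$, and impose $\|\operatorname{Re}\Lambda(Z_o)\|\le u/2$.

For small $\tau$, every $\tau$-solution satisfies (6.7)–(6.9). Conversely, suppose a matrix pair obeys the root inequalities and satisfies these conditions with the right sides divided by four. It then extends to a regular solution, with $M$ independent of its size.

*From a representation to a solution.* Let $E$ be the $N\times N$ matrix with all entries $1/N$. With $j(q,a)$ the number of the index $(q,a)$, put
$$
A=\bigoplus_{q=1}^N\sum_aj(q,a)X_{qa},\qquad B=E\otimes I_m .
$$
Then $B$ and $P_q=\pi_q(A)$ are projections, and
$$NBp_j(A)B=E\otimes X_j,\qquad NP_qBP_q=P_q.$$
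The left sides of (6.7) vanish. By (6.6), those of (6.8) and (6.9) are $O(\kappa)$. This suffices for small $\kappa$.

*From a solution to projections.* By (6.7), $B$ and $\pi_q(A)$ are within $O(\kappa^2)$ of their spectral projections $Q$ and $P_q$ for $(\frac12,\infty)$. The $P_q$ commute and their sum is close to $I$, so the sum equals $I$. By (6.6) and (6.8),
$$
NQP_qQ=Q+O(\sqrt\kappa),\qquad NP_qQP_q=P_q+O(\sqrt\kappa).
$$
The polar decomposition of $P_qQ$ now gives a partial isometry from $Q$ onto $P_q$. Hence $\operatorname{tr}P_q=\operatorname{tr}Q=1/N$.

Put $X_j'=NQp_j(A)Q$, and let $\approx$ denote equality up to $O(\sqrt\kappa)$. By (6.8) and (6.9),
$$\sum_aX'_{qa}\approx Q,\qquad X_j'^2\approx X_j',\qquad X_j'X_k'+X_k'X_j'\approx0\ \text{ on }\mathcal E.$$
Multiplying the last relation by $X_j'$ on the left, and then on the right, shows that $X_j'X_k'\approx X_k'X_j'$. Hence $X_j'X_k'\approx0$ on $\mathcal E$.

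In $Q\mathcal AQ$, let $H_q=\sum_aaX'_{qa}$. For each fixed polynomial $p$ we have $p(H_q)\approx\sum_ap(a)X'_{qa}$. Taking $p=\prod_a(x-a)$ places the spectrum of $H_q$ within $O(\sqrt\kappa)$ of $\{1,\dots,K\}$. Taking Lagrange polynomials shows that the spectral projection $X_{qa}$ near $a$ satisfies $X_{qa}\approx X'_{qa}$. This gives (b) for small $\kappa$.

*Symmetry.* Take a new root cell of the form (6.4), with a new small $\kappa$. Attach the circuit above at position $1$, changed affinely so that its original root variable is $X_1$. Attach its mirror image at $-1$. Property (b) persists by restriction, with a smaller $\tau$.

For (a), write $Z(I-\kappa e_1Z)^{-1}=V+V'$, where $V$ has imaginary entries and $V'$ has real entries. Then $X_1=Z$ and $\overline{D(-\bar\zeta)}=D(\zeta)$, which gives a symmetric regular solution. □

## 7. From circuits to interpolation data

We now consider contractive functions on $\mathbb H$. For points $z_j$ and values $w_j$, the relevant Pick matrix is $[\,i(1-w_j\bar w_k)/(z_j-\bar z_k)\,]$.

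### 7.1. Replacing inequalities by contractivity

**Proposition 7.1.** *Given a symmetric circuit and $M,\tau$, one can compute a symmetric network and $M',\tau'$ with the following properties.*

(a) *The data $(\zeta_j,w_{vj})$ of each cell have a positive definite Pick matrix.*

(b) *A symmetric $M$-regular solution of the circuit yields a symmetric $M'$-regular solution of the network, of the same size, with $\|f_v\|_\infty\le1-1/M'$ for all $v$.*

(c) *A $\tau'$-solution of the network in $\mathcal A$ with all $\|Z_p\|\le1$ yields a $\tau$-solution of the circuit in $\mathcal A$.*

*Proof.* We test each inequality with a cell whose function nearly touches the unit circle. Let
$$\psi(\zeta)=\frac{30i}{\zeta-3+30i},$$
so that $\psi(\infty)=0$ and $\psi(3)=1$. For a small real $a$, consider the cell of order one associated with $a+\psi$, with an output at $t=3$. Write its input and output as $a+X$ and $a+X'$. After division by a nonzero constant, (6.3) becomes
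$$
X'(I+\beta X)=I+\alpha X+O(\tau'),\qquad\alpha=-\frac{170+30i}{150},\quad\beta=-\frac{169+32i}{150}. \tag{7.1}
$$
Indeed, the exact scalar relation sends $0$ to $1$ and fixes $\psi(3i)=10/(11+i)$ and $\psi(i)=30/(31+3i)$. These conditions determine $\alpha$ and $\beta$. We have
$$
|\alpha|>|\beta|,\qquad\lambda:=\alpha-\beta=\frac{-1+2i}{150}=\psi_1(3).
$$

Multiply all values of the circuit by a small $\varrho>0$, and keep the notation $Z_p$ for the unscaled variables. For an inequality $\operatorname{Re}(\omega Z_p)\le y$, put
$$\omega'=\omega|\lambda|/\lambda,\qquad a=-\varrho|\lambda|(y+\tau/2)/\operatorname{Re}(1-\lambda).$$
Delete the inequality, and attach at $p$ the cell above with its values divided by $\omega'$. Then $X=\omega'\varrho Z_p-a$, and
$$
\operatorname{Re}(a+\lambda X)=\varrho|\lambda|\big(\operatorname{Re}(\omega Z_p)-y-\tau/2\big). \tag{7.2}
$$
Do this in one half of the circuit, and use mirror images in the other half.

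(a) The old cells have values $O(\varrho)$. Up to rotation and reflection, the values of the new cells are within $O(\varrho)$ of those of $\psi$, which is contractive and not inner. All Pick matrices are therefore positive definite for small $\varrho$.

(b) The old cell functions are $O(\varrho)$. For a new cell we have $X=O(\varrho)$, and Lemma 6.1(a) gives
$$f=\psi+a+\psi_1X+O(\varrho^2).$$
For real $\zeta$, put $u=|\psi(\zeta)-1|$. Then $|\psi|^2=1-u^2$ and $\psi_1=\lambda+O(u)$. By (7.2),
$$
f^*f=1-u^2+2\operatorname{Re}(a+\lambda X)+O(\varrho u+\varrho^2)\le1-\varrho|\lambda|\tau+O(\varrho^2).
$$
The maximum principle gives (b).

(c) Take $\tau'=\varrho^2$. The unscaled relations (6.1) then hold within $\varrho\le\tau$. Let $T=(1+a)I+(\alpha+a\beta)X$. By (7.1),
$$(a+X')(I+\beta X)=T+O(\varrho^2).$$
Since $a+X'$ is a contraction, $T^*T\le(I+\beta X)^*(I+\beta X)+O(\varrho^2)$. Expanding, we get
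$$
2\operatorname{Re}(a+\lambda X)+2\operatorname{Re}(\mu X)+\big(|\alpha+a\beta|^2-|\beta|^2\big)X^*X\le O(\varrho^2),
$$
where $\mu=O(\varrho)$ is a scalar. Because $|\alpha|>|\beta|$, completing the square bounds the sum of the last two terms on the left below by $-O(\varrho^2)$. Now (7.2) gives
$$\operatorname{Re}(\omega Z_p)\le y+\tau/2+O(\varrho)\le y+\tau. \qquad\square$$

### 7.2. Merging the cells

We place each cell close to the real axis, at a much smaller scale than its parent. The values of each cell force a fixed contribution to the degree. An interpolant with no further degree must then satisfy (6.1).

**Proposition 7.2.** *Let a symmetric network satisfy Proposition* 7.1(a), *and put $r=\sum_vk_v$ and $n_0=\sum_v(k_v+1)$. There is a constant $C_0$ with the following property. Given $M,\tau$ and an odd $J$, one can compute $Jn_0$ distinct points of $\mathbb H$ and associated values, all in $\mathbb Q+i\mathbb Q$. These data are invariant under $(z,w)\mapsto(-\bar z,\bar w)$, have a positive definite Pick matrix, and satisfy:*

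(a) *A symmetric $M$-regular solution of size $\ell$ with all $\|f_v\|_\infty\le1-1/M$ yields a rational $\ell\times\ell$ interpolant $S$ with $\|S\|_\infty<1$, $S(-\bar z)=\overline{S(z)}$ and $\deg S\le Jr\ell$.*

(b) *Every rational $\ell\times\ell$ interpolant $S$ with $\|S\|_\infty\le1$ has degree $d\ge Jr\ell$. It yields matrices with $\|Z_p\|\le1$ and $\|U_{vj}\|\le C_0$ for which each residual in* (6.1) *is the sum of a matrix of norm at most $\tau$ and a matrix of rank at most $d/J-r\ell$.*

*Proof. The data.* Take $J$ copies of the network and a small rational $\varepsilon>0$. Label the child cells of each port by distinct integers $j_v$, giving mirror cells opposite labels.

We assign a real center $x$ and a scale $s$ to each vertex. The root ports have scale $1$ and centers $j/\varepsilon$, where $|j|\le(J-1)/2$. For a child cell $v$ of a port $p$, and an output $p'$ of $v$ at position $t$, put
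$$
s_v=\varepsilon^2s_p,\quad x_v=x_p+\varepsilon s_pj_v,\qquad s_{p'}=s_v,\quad x_{p'}=x_v+s_vt .
$$
The interpolation points are $z_{vj}=x_v+s_v\zeta_j$ for $0\le j\le k_v$. Choose values $w'_{vj}\in\mathbb Q+i\mathbb Q$ within $\varepsilon$ of $w_{vj}$, respecting the symmetry.

Let $\chi_v(z)=(z-x_v)/s_v$ and $\Omega_v=\{z:|\chi_v(z)|\le1/(3\varepsilon)\}$. If the cell $u$ is attached to $v$ at position $t$, then $\chi_v(\Omega_u)$ is the disc with center $t+\varepsilon j_u$ and radius $\varepsilon/3$. Consequently, two discs $\Omega_u,\Omega_v$ are nested if one cell descends from the other, and disjoint otherwise.

We also need auxiliary points, at which no values are prescribed:
$$
z_p=x_p+i\varepsilon s_p,\qquad\mu_{va}=x_v+s_v(\zeta_0+a\vartheta_v)\quad(1\le a\le k_v),
$$
where $\vartheta_v=\min(1,|h_v|)/4$. Call the $z_{vj}$ and $\mu_{va}$ the *points of $v$*. For points $z,z'$ of distinct cells $u,v$, and for any port $p$,
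$$
|z-z'|\ge\frac{\sqrt{s_us_v}}{4\varepsilon},\qquad|z_p-z'|\ge\frac{\sqrt{s_ps_v}}2 . \tag{7.3}
$$
If $s_u=s_v$, the first bound follows from $\Omega_u\cap\Omega_v=\emptyset$. All other cases follow by comparing imaginary parts, since scales are powers of $\varepsilon^2$ and $s_v\le\operatorname{Im}z'\le3s_v$. Points in different copies are at distance at least $1/(2\varepsilon)$.

Multiply the rows and columns of the Pick matrix that belong to $v$ by $\sqrt{s_v}$. By (7.3), the result is within $O(\varepsilon)$ of the direct sum of the Pick matrices of the cells. It is therefore positive definite.

Part (a) is proved in Appendix B.

*Proof of* (b). We use the rank property of Loewner matrices [3]. If $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ is a minimal realization of $S$, then
$$
L(z,z'):=\frac{S(z)-S(z')}{z-z'}=-\mathsf C(z-\mathsf A)^{-1}(z'-\mathsf A)^{-1}\mathsf B .
$$
Every block matrix obtained by sampling $L$ thus has rank at most $d$.

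Use the rows $\mu_{va}$ followed by the rows $z_p$. Use the columns $z_{vj}$, $j\ge1$, followed by the columns $z_{v0}$. Multiply each row and column by the square root of its scale, and denote the result by
$$
\begin{bmatrix}P&E\\R&G\end{bmatrix}.
$$
Here $P$ is square of size $Jr\ell$. By (7.3), all blocks are $O(1)$, and
$$P=\operatorname{diag}(P_v)+O(\varepsilon),\qquad E=\operatorname{diag}(E_v)+O(\varepsilon),$$
where
$$
P_v=\left[\frac{S(\mu_{va})-c_v}{\zeta_0+a\vartheta_v-\zeta_j}\right]_{a,j=1}^{k_v},\qquad E_v=\left[\frac{S(\mu_{va})-c_v-h_v}{a\vartheta_v}\right]_{a=1}^{k_v}.
$$

Cauchy's estimate in the coordinate $\chi_v$ gives
$$\|S(\mu_{va})-c_v-h_v\|\le2\vartheta_v/3+\varepsilon\le|h_v|/2.$$
Hence $P_v$ is the product of a boundedly invertible block diagonal matrix and a fixed nonsingular Cauchy matrix tensored with $I$. Define the column $(U_{vj})_j=-P_v^{-1}E_v$. Its norm has a bound $C_0$ that depends only on the network.

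It follows that $P$ is invertible, so $d\ge Jr\ell$. The Schur complement $\Sigma=G-RP^{-1}E$ has rank at most $d-Jr\ell$, and its blocks are
$$
\Sigma_{pv}=G_{pv}+\sum_{j=1}^{k_v}R_{p,vj}U_{vj}+O(\varepsilon). \tag{7.4}
$$

Put $Z_p=S(z_p)$. The weighted block in row $z_p$ and column $z_{vj}$ equals
$$
\frac{Z_p-w'_{vj}}{t+i\varepsilon-\zeta_j}\qquad\text{or}\qquad\frac{Z_p-w'_{vj}}{i-j_v-\varepsilon\zeta_j},
$$
according as $p$ is the output of $v$ at $t$ or the input of $v$. Substituting in (7.4), we obtain
$$
(Z_p-c_v)Y_v(t)-h_v=\sigma\,\Sigma_{pv}+O(\varepsilon), \tag{7.5}
$$
with $\sigma=t-\zeta_0$ for an output and $\sigma=i-j_v$ for the input.

By (7.4), the blocks of $\Sigma$ joining different copies are $O(\varepsilon)$. The direct sum of its $J$ diagonal parts is therefore within $C\varepsilon$ of $\Sigma$, for a computable $C$. It thus has at most $d-Jr\ell$ singular values exceeding $C\varepsilon$. Some copy contributes at most $d/J-r\ell$ of them. For that copy and small $\varepsilon$, (7.5) proves (b). □

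### 7.3. Proofs of Theorems 4.2 and 4.4

*Proof of Theorem 4.2.* Apply Proposition 6.3 with tolerance $\eta/(2|\mathcal E|+2)$. Then apply Proposition 7.1, and finally Proposition 7.2 with the constants $M',\tau'$. Pass to the disc and to positive real functions by
$$
z\mapsto\frac{z-3i\varepsilon^2}{z+3i\varepsilon^2},\qquad S\mapsto(I+S)(I-S)^{-1}.
$$
These maps preserve degrees and turn mirror symmetry into self-conjugacy. The point $3i\varepsilon^2$ belongs to the root cell of the middle copy, so the resulting data $\mathcal D_J$ are standard.

Statement (a) is contained in Proposition 7.2(b). Statement (b) follows from Propositions 6.3(a), 7.1(b) and 7.2(a).

If $d=Jr\ell$, Proposition 7.2(b) gives a $\tau'$-solution in $\ell\times\ell$ matrices with contractive port values. Propositions 7.1(c) and 6.3(b) then give a projection $Q$ of rank $\ell/N$ and an $\eta$-representation on its range. This proves (c).

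For (d), suppose that no such $\theta$ exists. Then there are odd $J_m$, sizes $\ell_m$ and interpolants of degrees $d_m$ with $d_m/(J_m\ell_m)\to r$. Let $\mathcal A$ be the tracial ultraproduct of the corresponding matrix algebras along a free ultrafilter.

The matrices supplied by Proposition 7.2(b) are uniformly bounded, so they define elements of $\mathcal A$. The low-rank parts of the residuals are bounded and have rank $o(\ell_m)$, so they vanish in $\mathcal A$. We obtain a $\tau'$-solution with contractive port values, and hence projections $Q,X_{qa}$ as in Proposition 6.3(b).

Represent $Q$ by matrix projections $Q^{(m)}$, and represent $\sum_aaX_{qa}$ by bounded Hermitian matrices on their ranges. Round the eigenvalues of these matrices to the nearest element of $\{1,\dots,K\}$. The resulting spectral projections sum to $Q^{(m)}$ and represent the $X_{qa}$. With the trace normalized on the range of $Q^{(m)}$, their sums over $\mathcal E$ have a limit of at most $\eta/2$ along the ultrafilter. Hence $\Gamma$ has an $\eta$-representation, contrary to the assumption. □

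*Proof of Theorem 4.4.* Given a Turing machine, take $\Gamma$ from Theorem 3.1 and apply Theorem 4.2 with $\eta=\frac14$. The machine halts if and only if $\delta_\ell(\mathcal D_1)\le r\ell$ for some $\ell$. This proves (i).

Suppose that an algorithm as in (ii) exists. Run it on $\mathcal D_1,\mathcal D_3,\dots$, and stop when its output exceeds $Jr+e(Jn_0-1)$. If the machine halts, then $\delta_\infty(\mathcal D_J)=Jr$ for all $J$, and this procedure never stops. Otherwise $\delta_\infty(\mathcal D_J)\ge J(r+\theta)$, and it has stopped by the time $J\theta>2e(Jn_0-1)$. Running the procedure alongside the machine would decide the halting problem.

The upper bounds used here are attained by real interpolants, and the lower bounds hold for all complex ones. The same arguments therefore cover the real case. □

## 8. Conclusions

Coupling identical channels can reduce the degree of a positive real interpolant by a factor approaching two, and by no more. Solvability for every number of channels is decided by one scalar Pick matrix, yet the least degree per channel cannot be computed, even with a computable sublinear error.

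These are worst-case results. The data in Theorem 4.1(ii) depend on $\ell$ and may have a large real part, while those in Theorem 4.2 have many tightly clustered points. We have not determined whether undecidability occurs for a fixed number of points, or whether it is decidable that $\delta_\ell=\ell\delta_1$ for every $\ell$.

## Appendix A. Cells of order one

*Proof of Lemma 6.1.* (a) Put $\sigma=\psi(\infty)-c$. Since $\psi$ is injective, $\sigma\notin\{0,h\}$. We have $\psi=c+hb/D_0$ with $D_0=h(\zeta-\xi)/\sigma$. Set
$$
D=D_0+(\zeta-3i)V,\qquad V=h(\sigma+X)^{-1}-h/\sigma=-hX/\sigma^2+O(\|X\|^2).
$$
The input is then $\psi(\infty)+X$, and $D=D_0(I+O(\|X\|))$ uniformly in $\overline{\mathbb H}$. This gives (6.2). A Neumann series gives
$$f=\psi-hbD_0^{-2}(\zeta-3i)V+O(\|X\|^2),$$
which is the stated expansion.

(b) Write $(Z-c)Y(\infty)=h(I+E)$ with $E=O(\tau)$, and let $Y'=Y(\infty)(I+E)^{-1}$. Then $(Z-c)Y'=h$, and hence also $Y'(Z-c)=h$. Since $Y(t)=\gamma Y(\infty)+1-\gamma$,
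$$
(Z'-c)(\gamma Y'+1-\gamma)=(Z'-c)\big(Y(t)+(1-\gamma)E\big)(I+E)^{-1}=h+O(\tau).
$$
Multiplying on the right by $Z-c$ gives (6.3). □

## Appendix B. Gluing the cell functions

*Proof of Proposition* 7.2(a). Use the given solution in all $J$ copies, and denote its root value by $Z_*$. Write $f_v-Z_v=H_vD_v^{-1}$. The polynomial $H_v$ has degree less than $k_v$, because $f_v(\infty)=Z_v$.

For a small family of matrices $e=(e_{vj})$, let $D_v^e$ be the polynomial of degree at most $k_v$ determined by
$$
D_v^e(\zeta_j)=(w_{vj}+e_{vj}-Z_v)^{-1}(w_{vj}-Z_v)D_v(\zeta_j),\qquad0\le j\le k_v .
$$
Put $g_v^e=H_v(D_v^e)^{-1}$. By (6.2) and a Neumann series, $g^e_v$ is analytic in $\overline{\mathbb H}$. It has degree at most $k_v\ell$, and
$$
g_v^e(\zeta_j)=w_{vj}+e_{vj}-Z_v,\qquad\|g_v^0(\zeta)\|\le\frac C{|\zeta+i|},\qquad\|g_v^e(\zeta)-g_v^{e'}(\zeta)\|\le\frac{C\|e_v-e_v'\|}{|\zeta+i|}. \tag{B.1}
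$$
The derivative of $g_v^0$ is also $O(1)$ in $\overline{\mathbb H}$. Define
$$
S^e(z)=Z_*+\sum_vg_v^e(\chi_v(z)).
$$
This function has degree at most $Jr\ell$.

Fix $z\in\overline{\mathbb H}$, and let $v$ be the deepest cell with $z\in\Omega_v$. Each cell whose disc does not contain $z$ contributes $O(\varepsilon)$ to $S^0(z)$. Each proper ancestor of $v$ contributes, up to $O(\varepsilon)$, its output value on the path to $v$ minus its input value. These differences telescope, so
$$
S^0(z)=f_v(\chi_v(z))+O(\varepsilon).
$$
If $z$ lies in no disc, then $S^0(z)=Z_*+O(\varepsilon)$. Consequently,
$$\|S^0\|_\infty\le1-1/M+O(\varepsilon),\qquad S^0(z_{vj})=w'_{vj}+O(\varepsilon).$$

It remains to remove the interpolation errors. Write
$$S^e(z_{vj})=w'_{vj}+e_{vj}+T_{vj}(e),$$
so that $T(0)=O(\varepsilon)$. By (B.1), $T_{vj}$ does not depend on $e_v$. Its Lipschitz constant in $e_u$ is $O(1)$ if $u$ is a proper ancestor of $v$, and $O(\varepsilon)$ otherwise.

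Use the norm $\max_{v,j}L^{-\operatorname{depth}(v)}\|e_{vj}\|$. Choosing first $L$ large and then $\varepsilon$ small makes the Lipschitz constant of $T$ at most $\frac12$. Thus $-T$ has a unique fixed point in the closed ball of radius $2\|T(0)\|$. This fixed point is $O(\varepsilon)$, so the corresponding $S^e$ interpolates exactly and satisfies $\|S^e\|_\infty<1$.

The construction commutes with the mirror operation. By uniqueness of the fixed point, $S^e(-\bar z)=\overline{S^e(z)}$. □

## References

[1] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.

[2] E. Andersén and L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.*, 110:371–388, 1992.

[3] B. D. O. Anderson and A. C. Antoulas. Rational interpolation and state-variable realizations. *Linear Algebra Appl.*, 137/138:479–509, 1990.

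[4] A. C. Antoulas, J. A. Ball, J. Kang, and J. C. Willems. On the solution of the minimal rational interpolation problem. *Linear Algebra Appl.*, 137/138:511–573, 1990.

[5] A. Blomqvist, A. Lindquist, and R. Nagamune. Matrix-valued Nevanlinna-Pick interpolation with complexity constraint: An optimization approach. *IEEE Trans. Automat. Control*, 48(12):2172–2190, 2003. Numbering follows Institut Mittag-Leffler Report No. 15, 2002/2003.

[6] L. Bowen, M. Chapman, and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[7] F. M. Brasch and J. B. Pearson. Pole placement using dynamic compensators. *IEEE Trans. Automat. Control*, 15(1):34–43, 1970.

[8] C. I. Byrnes, T. T. Georgiou, and A. Lindquist. A generalized entropy criterion for Nevanlinna-Pick interpolation with degree constraint. *IEEE Trans. Automat. Control*, 46(6):822–839, 2001.

[9] C. I. Byrnes and A. Lindquist. On the partial stochastic realization problem. *IEEE Trans. Automat. Control*, 42(8):1049–1070, 1997.

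[10] C. I. Byrnes, A. Lindquist, S. V. Gusev, and A. S. Matveev. A complete parameterization of all positive rational extensions of a covariance sequence. *IEEE Trans. Automat. Control*, 40(11):1841–1857, 1995.

[11] Y. Cui and A. Lindquist. The covariance extension equation: A Riccati-type approach to analytic interpolation. arXiv:2010.07081.

[12] G. D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control*, 13(3):493–520, 1975.

[13] T. T. Georgiou. A topological approach to Nevanlinna-Pick interpolation. *SIAM J. Math. Anal.*, 18(5):1248–1260, 1987.

[14] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383; see also *Comm. ACM*, 64(11):131–138, 2021.

[15] R. E. Kalman. Realization of covariance sequences. In *Proc. Toeplitz Memorial Conference*, Tel Aviv, 1981.

[16] Z. Liu. The complexity of minimal positive realization. arXiv:2610.27962, 2026.

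[17] H. Mousavi, S. S. Nezhadi, and H. Yuen. Nonlocal games, compression theorems, and the arithmetical hierarchy. arXiv:2110.04651.

[18] M. S. Takyar and T. T. Georgiou. Analytic interpolation with a degree constraint for matrix-valued functions. *IEEE Trans. Automat. Control*, 55(5):1075–1088, 2010.

[19] D. C. Youla and M. Saito. Interpolation with positive-real functions. *J. Franklin Institute*, 284:77–108, 1967.
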